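# A Sharp Threshold for Capacity Collapse in Fairness–Efficiency Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan, Kao, Chiang and Sabharwal combine throughput with a fairness measure $f_\beta$, giving fairness a weight $\lambda>0$. We study networks that maximize this objective while flows arrive as Poisson processes and have exponential sizes with route-dependent means. For $\beta\ne1$, such networks can be unstable at arbitrarily small load if and only if $\beta<\lambda/(1+\lambda)$. For $0<\beta<1$, any increase of the weight beyond its $\alpha$-fair value therefore takes the guaranteed fraction of capacity from one to zero. For $\beta<0$, which includes Jain's index, the smallest network that is unstable at load $s$ has $\Theta(1/s)$ routes. For $0<\beta<\lambda/(1+\lambda)$ its size is polynomial in $1/s$, and we determine the exponent to within an additive 2. The examples use exponentially spread link capacities, and we prove that networks of polynomial size must do so.

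## I. Quantifying Lost Capacity

Suppose a network always chooses the rates with the best combination of throughput and fairness. *How much traffic can it carry?*

One line of work designs the combination for a fixed set of users. Lan, Kao, Chiang and Sabharwal [1] derive fairness measures $f_\beta$ that include Jain's index [2] and the exponential of entropy. They combine $f_\beta$ with throughput in an objective $\Phi_\lambda$. For $\beta>0$ they prove that $\Phi_\lambda$ respects Pareto dominance exactly when $\lambda\le\beta/|1-\beta|$, and that equality gives $\alpha$-fairness [3]. Beyond that weight, their tradeoff curve continues, giving up throughput for more fairness.

A second line of work lets users arrive and depart [4]. Its basic result is that $\alpha$-fairness keeps every network stable as long as each link is offered less traffic than its capacity [5]. The proof uses a concave, separable utility. Beyond the Pareto threshold, and for Jain's index at any positive weight, $\Phi_\lambda$ does not come from such a utility. Does a slightly larger weight cost only a little capacity? Is at least some fixed fraction always safe?

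We settle the second question for all $\beta\ne1$ and $\lambda>0$. No fraction is safe when $\beta<\lambda/(1+\lambda)$, a situation we call *collapse*. Otherwise an explicit fraction is safe. For $0<\beta<1$, the bound on $\lambda$ in [1] thus cannot be relaxed at all, even by a designer who gives up Pareto optimality and asks only for stability at one percent load. For $\beta>1$, Pareto optimality can fail without collapse.

We also bound the size of the smallest unstable networks from both sides. For Jain's index the bounds match up to a constant factor. Its worst case has the same order as the guarantee held by every rule that keeps one link saturated.

Sections II and III give the model and the optimality conditions. Section IV states the threshold and the lower bounds on network size. Sections V and VI construct the unstable networks, Section VII discusses earlier work, and Section VIII lists what remains open. Proofs are in the Appendix, and Table I collects the notation.

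| Variable | Meaning |
|---|---|
| $R$, $c_l$ | Number of routes, capacity of link $l$ |
| $\nu_r$, $1/\mu_r$, $\rho_r$ | Arrival rate, mean flow size and traffic on route $r$ |
| $n_r$, $\Lambda_r$, $x_r$ | Number of flows, total rate and rate per flow |
| $T$, $W$ | Throughput, objective $e^{\Phi_\lambda}$ |
| $\alpha$ | $\lambda/(1+\lambda)$ |
| $\theta$ | $\lambda\lvert1-\beta\rvert/\beta$, for $\beta\neq0$ |
| $\kappa$ | $\beta(1+\alpha)/(\alpha-\beta)$, for $0<\beta<\alpha$ |

*Table I. Notation. The parameters $\beta\ne1$ and $\lambda>0$ are fixed. Unless stated otherwise, constants $C$ and those in $O,\Omega,\Theta$ depend only on them.*

## II. Model

We use the bandwidth-sharing model of [4]. A network has finitely many links, with capacities $c_l>0$, and $R$ routes, each a nonempty set of links. Flows arrive on route $r$ as a Poisson process of rate $\nu_r>0$ and have exponential sizes with mean $1/\mu_r$, all independently. Put $\rho_r=\nu_r/\mu_r$. The *load* is
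$$\max_l\ \frac1{c_l}\sum_{r\ni l}\rho_r .$$

In state $n$, route $r$ holds $n_r$ flows. An allocation $\Lambda\ge0$ is feasible if $\sum_{r\ni l}\Lambda_r\le c_l$ for every link and empty routes receive nothing. A link is *saturated* if its constraint is tight. Each flow on route $r$ has rate $x_r=\Lambda_r/n_r$, and $T=\sum_r\Lambda_r$.

Applied to the rates of all flows present, the measure of [1] is
$$f_\beta=\operatorname{sign}(1-\beta)\Big[\sum_{r:\,n_r>0} n_r\,(x_r/T)^{1-\beta}\Big]^{1/\beta}.$$
Its limit at $\beta=0$ is the exponential of the entropy of the flows' shares. The objective is
$$W=e^{\Phi_\lambda}=\begin{cases}T f_\beta^{\lambda},&\beta<1,\\ T|f_\beta|^{-\lambda},&\beta>1.\end{cases}\tag{1}$$
By continuity, $W=0$ if $T=0$, or if $\beta>1$ and some flow has rate zero. For $\beta<1$, $W$ is also the $\lambda$th power of the measure $F_{\beta,\lambda}$ in [1, Sec. VII]. Taking $\beta=-1$ and $\lambda=1$ amounts to maximizing throughput times Jain's index.

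A *policy* selects a maximizer of $W$ in each nonzero state. Then $n_r$ increases by one at rate $\nu_r$ and decreases by one at rate $\mu_r\Lambda_r$. Every maximizer has $T>0$, so this Markov chain is irreducible. The network is *stable* if the chain is positive recurrent, and *unstable* otherwise.

The formulas also make sense for real vectors $n$. Multiplying $n$ by $t>0$ multiplies $|f_\beta|$ by $t$ and leaves the maximizers unchanged. We use this to rescale states.

## III. Properties of the Optimal Allocation

Let $\bar x=T/|f_\beta|$. This is the rate that separates poor users from rich ones in [1, Cor. 6]. Put $z_r=\bar x/x_r$ and
$$\varphi(z)=\begin{cases}1+\theta(z^\beta-1),&\beta\ne0,\\ 1+\lambda\log z,&\beta=0.\end{cases}$$
The function $\varphi$ is strictly increasing, and $\varphi(1)=1$. Sums involving $z_r$ run over routes with $\Lambda_r>0$.

**Lemma 1** (*Link prices.*) Let $\Lambda$ be a maximizer. If $\beta\ge0$, every nonempty route has $\Lambda_r>0$. For every $\beta\ne1$ there are prices $p_l\ge0$, vanishing on unsaturated links and positive on at most $R$ links, such that
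$$\varphi(z_r)=\sum_{l\in r}p_l\quad\text{whenever }\Lambda_r>0,\tag{2}$$
$$\sum_l p_lc_l=\sum_r\Lambda_r\varphi(z_r)=T.\tag{3}$$

Suppose $\beta<\alpha$. Equivalently, either $\beta\le0$, or $0<\beta<1$ and $\theta>1$. Then $\varphi$ has a root $z_0\in(0,1)$, and (2) gives
$$x_r\le\bar x/z_0.\tag{4}$$
Every flow is therefore subject to a common rate cap, even if its links are nearly idle. In this range we also have
$$W=T^{1+\lambda}\bar x^{-\lambda}.\tag{5}$$
An allocation that gives rate $x$ to $N$ flows and nothing to the others has $W=N^{1+\lambda}x$.

## IV. The Collapse Threshold

### A. Main Results

**Theorem 1** (*Threshold.*) Let $\beta\ne1$ and $\lambda>0$. If $\beta<\lambda/(1+\lambda)$, then for every $s>0$ some network of load at most $s$ is transient under every policy. Otherwise there is $s>0$ such that every network of load at most $s$ is stable under every policy.

The first assertion follows from Theorems 4 and 5. The second follows from the next theorem.

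**Theorem 2** (*Safe loads.*) A network of load at most $s$, where $0<s<1$, is stable under every policy in each of these cases:

1. $\beta>0$, $\theta\le1$ and $s<\theta$.
2. $\beta>1$, $\theta>1$ and $(1-s)s^{-\beta}>(\theta-1)(\beta-1)^{\beta-1}/\beta^\beta$.

In the collapse range, instability at small load requires a large network. Let $\Gamma$ be the ratio of the largest link capacity to the smallest, and let $H$ be the largest number of links on a route.

**Theorem 3** (*Size of unstable networks.*) Let $\beta<\alpha$ and let $s$ be small enough in terms of $\beta,\lambda$. If a network of load at most $s$ is unstable under some policy, then

1. $R\ge1/s$;
2. $\log(2\Gamma R)=\Omega(1/s)$;
3. $\min(R,H)=\Omega(s^{-\kappa})$, provided $\beta>0$.

Table II compares these bounds with the constructions.

| Value of $\beta$ | Routes necessary | Routes sufficient |
|---|---|---|
| $\beta<0$ (includes Jain's index) | $1/s$ | $O(1/s)$ |
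| $\beta=0$ (entropy) | $1/s$ | $O(s^{-2}\log(1/s))$ |
| $0<\beta<\alpha$ | $\Omega(s^{-\max(1,\kappa)})$ | $O(s^{-\kappa-2})$ |
| $\beta\ge\alpha$, $\beta\ne1$ | No unstable network | No unstable network |

*Table II. Number of routes for instability at load at most $s$, as $s\to0$.*

### B. Engineering Implications

Take $\beta=1/2$. At $\lambda=1$ the objective is $\alpha$-fair, and every load below one is safe. At any $\lambda>1$ no load is safe in all networks. At $\lambda=2$, for example, the smallest unstable network has between $\Omega(s^{-5})$ and $O(s^{-7})$ routes.

As $\lambda$ decreases to the Pareto threshold, $\kappa$ tends to infinity, and the ratio of the two exponents tends to one. The exponent $\kappa$ thus measures how much protection a small network has against a slightly excessive weight.

Theorem 3 also gives a provisioning rule. Throughout the collapse range, loads up to a constant times $1/\log(2\Gamma R)$ are safe.

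## V. Construction 1: Generalized Jain's Index

Assume from here through Section VI that $\beta<\alpha$. We arrange routes in levels. A higher level has many more flows and much less capacity, in proportions that make each level about equally valuable when served alone. The optimum then concentrates on one level. Lower levels are held back by the cap (4), and higher levels by link prices. The levels take turns although the network could serve them all at once.

**Definition 1** (*Layered network.*) Fix integers $J\ge3$, $m\ge1$ and reals $K>1$, $D\ge1$. Put
$$T_k=K^{-\lambda k},\qquad \xi_k=K^{-(1+\lambda)k}.$$
Each level $k=1,\dots,J$ has one *main block* and fewer than $J$ *relay blocks*, possibly none. A block consists of $m$ routes. Each route $r$ owns one link, of capacity $c_r$, and there are no other links. At level $k$,
$$\text{main: } c_r=\frac{T_k}{m},\ \ \nu_r=\frac{c_r}{\xi_k};\qquad \text{relay: } c_r=\frac{T_k}{Jm},\ \ \nu_r=\frac{c_r}{D\xi_k}.$$
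A route uses its own link and some links owned at lower levels. We require that, for every $r$,
$$\sum_{r'\text{ at a higher level than }r}c_{r'}\le c_r/2.\tag{6}$$

Write $a_r=n_r/\nu_r$ and $b_r=\Lambda_r/c_r\in[0,1]$. On a nonempty route at level $k$,
$$b_r=\frac{a_rx_r}{\xi_k}\ \text{ (main)},\qquad b_r=\frac{a_rx_r}{D\xi_k}\ \text{ (relay)}.\tag{7}$$
By (6), the link owned by $r$ is unsaturated whenever $b_r<1/2$. The traffic $\rho_r$ can be set freely through $\mu_r$. If $\rho_r\le\sigma c_r$ for all $r$, the load is at most $3\sigma/2$.

**Lemma 2** (*The optimum selects a level.*) There are constants $D\ge C_1\ge1$ and $K_0$, depending only on $\beta,\lambda$, with the following property. Consider a layered network with this $D$ and with $K\ge K_0$. Suppose all $a_r\le2$ and the mean of $a_r$ over some main block is at least $1/2$. Then every maximizer has a level $j$, called its *mode*, such that:

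- (a) $\xi_j/C_1\le\bar x\le C_1\xi_j$.
- (b) Routes at a level $k<j$ have $b_r\le K^{-\lambda(j-k)}/4$. Relay routes at level $j$ have $b_r\le1/4$.
- (c) In the main block of level $j$, the mean of $b_r$ is at least $1/C_1$. The prices of the links that this block owns sum to at least $m/C_1$.

For $\beta<0$ the function $\varphi$ is bounded above. By (c), a block of constant size can then shut out every route that crosses all its links. We use no relays, and we let each route cross every link at every lower level.

**Theorem 4** (*Collapse at linear size.*) Let $\beta<0$, $\lambda>0$ and $0<s<1$. There is a network of load at most $s$, with $O(1/s)$ routes and links and with $\log\Gamma=O(1/s)$, that is transient under every policy.

This matches parts 1 and 2 of Theorem 3 simultaneously, up to constant factors.

## VI. Construction 2: Beyond the Pareto Threshold

For $\beta>0$, a flow's marginal value grows like $x_r^{-\beta}$ as its rate falls. Using Lemma 2(c) to block all higher levels directly would take blocks of size at least exponential in $J$. We avoid this by passing the blocking upward one level at a time.

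Level $k$ now has blocks $(k,1),\dots,(k,k)$. Block $(k,k)$ is the main block and the others are relays. The wiring is:

> A route in block $(k+1,i)$ uses its own link and all links owned by blocks $(k,i')$ with $i'\ne i$. A route at level 1 uses only its own link.

In mode $j$, the prices of block $(j,j)$ suppress all of level $j+1$ except $(j+1,j)$. That relay saturates its own links and suppresses all of level $j+2$ except $(j+2,j)$, and so on. Each relay receives substantial service in at most two modes. It therefore keeps the backlog that it needs to block the next level.

**Theorem 5** (*Collapse at polynomial size.*) Let $0\le\beta<\alpha$ and $0<s<1/2$. There is a network of load at most $s$ that is transient under every policy. Its number of routes and links is $O(s^{-\kappa-2})$ if $\beta>0$, and $O(s^{-2}\log(1/s))$ if $\beta=0$.

## VII. Related Stability Results

De Veciana, Lee and Konstantopoulos [6] proved stability at every load below one for max-min and proportional fairness. Bonald and Massoulié [5] proved it for $\alpha$-fairness. Lan, Lin, Chiang and Lee [8] showed that approximate utility maximization retains a guaranteed part of the stability region.

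Theorems 2 and 3 use the power-type Lyapunov function of [5], [6]; see [7] for its stochastic drift. Part 1 of Theorem 2 is a routine adaptation of that argument, included to complete the classification. Theorem 3 also uses comparisons with distant allocations, and takes a Lyapunov exponent near $\alpha$ in place of $\beta$.

The closest negative result that we know is in [5]. Priority and maximum-throughput rules can starve the long route of a linear network at a load below one. In our examples with $0<\beta<1$, instability comes from placing more weight on fairness than a stable rule does. Instability at arbitrarily small load is also known for FIFO queueing networks, through Bramson's construction [9]. That model routes jobs from one queue to another, which ours does not.

The tradeoff between Jain's index and throughput has been studied for fixed populations [10], [11]. We know of no earlier stability analysis of (1) in the range $\beta<\alpha$.

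## VIII. Concluding Remarks

The line $\beta=\lambda/(1+\lambda)$ separates the objectives of [1] that guarantee a fraction of capacity from those that guarantee none. For $0<\beta<1$ it coincides with the Pareto threshold.

We have not determined the exact size exponent for $0\le\beta<\alpha$, and we do not claim that the constants in Theorem 2 are best possible. Our examples also use mean flow sizes that differ greatly between routes. They do not decide what happens when all routes have the same mean size.

## Appendix

### A. Proof of Lemma 1

Suppose a maximizer gives nothing to a nonempty route. If $\beta>1$ its value is zero, which is impossible. If $0\le\beta<1$, move a fraction $t$ of the way toward a feasible allocation that is positive on all nonempty routes. The newly served routes increase $\log W$ by an amount of order $t^{1-\beta}$, or $t\log(1/t)$ when $\beta=0$. All other changes are of order at most $t$. This contradicts optimality for small $t$.

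Hence $\log W$ is continuously differentiable at a maximizer. For $\beta<0$ this holds at zero rates too, since $1-\beta>1$. For $\beta\ne0$,
$$\log|f_\beta|=\frac1\beta\log\sum_r n_r^\beta\Lambda_r^{1-\beta}-\frac{1-\beta}{\beta}\log T,$$
where the sum is over nonempty routes. Its derivative in $\Lambda_r$ is $(1-\beta)(z_r^\beta-1)/(\beta T)$. For $\beta=0$ the derivative is $(\log z_r)/T$. Thus $\partial\log W/\partial\Lambda_r=\varphi(z_r)/T$.

The constraints are linear, so the Karush–Kuhn–Tucker conditions are necessary, and they give (2). By Carathéodory's theorem for cones, the same route sums can be obtained using at most $R$ saturated links.

Multiplying (2) by $\Lambda_r$ and summing gives the first equality in (3). The second holds because the definition of $\bar x$ gives $\sum_r\Lambda_rz_r^\beta=T$, or $\sum_r\Lambda_r\log z_r=0$ when $\beta=0$. ∎

### B. Proof of Theorem 2

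For $\gamma>0$ and a vector $\bar\rho\ge\rho$, put
$$u_r=n_r/\bar\rho_r,\qquad G=\sum_r\bar\rho_ru_r^\gamma,\qquad L=\sum_r\Lambda_ru_r^\gamma .$$

**Lemma 3.** If some $\eta>0$ satisfies $L\ge(1+\eta)G$ for all nonzero states and all maximizers, then the network is stable under every policy.

*Proof.* Fix the network. As $|n|\to\infty$, the drift of $\sum_r n_r^{1+\gamma}/((1+\gamma)\mu_r\bar\rho_r^\gamma)$ is
$$\sum_ru_r^\gamma(\rho_r-\Lambda_r)+o(|n|^\gamma)\le-\eta G+o(|n|^\gamma).$$
Since $G$ is at least a positive multiple of $|n|^\gamma$, Foster's criterion applies. ∎

The ratio $L/G$ is unchanged by rescaling $n$. In this subsection and the next we therefore assume $\bar x=1$.

Take $\gamma=\beta$. Choose $\eta>0$ so that $\bar s=(1+\eta)s$ still satisfies the hypothesis of the theorem, and set $\bar\rho=(1+\eta)\rho$. It suffices to prove $G\le L$, since this is the condition of Lemma 3 for the vector $\rho$.

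On nonempty routes put $w_r=\bar\rho_r/\Lambda_r$, and let $g(w)=w^{-\beta}(w-1)$. Since $u_r=z_r/w_r$, and by (2) and (3),
$$G-L=\sum_r\Lambda_rz_r^\beta g(w_r),\qquad \sum_r\Lambda_r\varphi(z_r)w_r\le\bar sT.\tag{8}$$

The function $g$ has a concave nondecreasing majorant that equals $g$ on $(0,1]$. For $\beta<1$, take $g$ itself. For $\beta>1$, $g$ is concave and increasing up to $w=\beta/(\beta-1)$, where it attains its maximum $g_{\max}=(\beta-1)^{\beta-1}/\beta^\beta$. Continue it from there as a constant. By Jensen's inequality, if a weighted mean of the $w_r$ is at most $w\le1$, the same weighted mean of the $g(w_r)$ is at most $g(w)$.

*Case 1.* The weights $\Lambda_rz_r^\beta/T$ sum to one. Since $\theta z^\beta\le\varphi(z)$, (8) bounds the mean of $w_r$ under these weights by $\bar s/\theta<1$. Hence $G-L\le Tg(\bar s/\theta)<0$.

*Case 2.* Write $\theta z_r^\beta=\varphi(z_r)+(\theta-1)$. The weights $\Lambda_r\varphi(z_r)/T$ are nonnegative and sum to one. By (8),
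$$\theta(G-L)/T\le g(\bar s)+(\theta-1)g_{\max}<0.\qquad∎$$

### C. Proof of Theorem 3

*Part 1.* By (3), some link is saturated. Some route through it has $\Lambda_r/\rho_r\ge1/s$. In every nonzero state, the drift of $\sum_rn_r/\nu_r$ is therefore at most $R-1/s$. If $R<1/s$, Foster's criterion gives stability.

*Two estimates.* Let $\bar\rho\ge\rho$ have load at most $\bar s\le1$, let $\alpha\le\gamma\le1$, and put $y_r=\Lambda_r/\bar\rho_r$. Then $u_r=y_rz_r$ whenever $\Lambda_r>0$.

Let $N(v)=\sum_{u_r\le v}n_r$. It is feasible to give these flows rate $1/(\bar sv)$ and the others nothing, because no route then receives more than $\bar\rho_r/\bar s$. Optimality and (5) give $N(v)^{1+\lambda}/(\bar sv)\le T^{1+\lambda}$, that is, $N(v)\le T(\bar sv)^{1-\alpha}$. Hence
$$\sum_{v/2<u_r\le v}\bar\rho_ru_r^\gamma\le N(v)(v/2)^{\gamma-1}\le2T\bar s^{\,1-\alpha}v^{\gamma-\alpha}.\tag{9}$$

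On a saturated link $l$, the mean of $1/y_r$ under the weights $\Lambda_r/c_l$ is at most $\bar s$. By Jensen's inequality,
$$\sum_{r\ni l}\Lambda_ry_r^\gamma\ge\bar s^{-\gamma}c_l.\tag{10}$$
For $z\ge z_0$ we have $z^\gamma\ge z_0z^\alpha\ge\varphi(z)/C$. Together with (2), (3) and (10), this gives
$$L=\sum_r\Lambda_ry_r^\gamma z_r^\gamma\ge\bar s^{-\gamma}T/C.\tag{11}$$

*Part 2.* Take $\gamma=\alpha$, $\bar\rho_r=\rho_r+s\min_lc_l/R$ and $\bar s=2s$. Any two entries of $\bar\rho$ differ by a factor of at most $2\Gamma R$.

Let $U=\max_ru_r$. The routes with $u_r^\alpha\le U^\alpha/(2\Gamma R^2)$ together contribute no more to $G$ than a route attaining $U$. The other routes lie in $O(\log(2\Gamma R))$ ranges of the form $(v/2,v]$. By (9) and (11),
$$G/L\le Cs\log(2\Gamma R).$$
By Lemma 3, instability requires the right side to exceed $1/2$.

*Part 3.* Take $\bar\rho=\rho$, $\bar s=s$ and $\gamma=\alpha+\varepsilon$, where $\varepsilon=1/\log(1/s)$. For small $s$ we have $\gamma\le1$. Put $h=\min(R,H)$, $q=\gamma/\beta\in(1,1/\beta]$ and $P_r=\sum_{l\in r}p_l$. At most $h$ terms of $P_r$ are positive, so
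$$\sum_{l\in r}p_l^q\le P_r^q\le h^{q-1}\sum_{l\in r}p_l^q.\tag{12}$$
By (2), $\theta z_r^\beta=\theta-1+P_r$ on nonempty routes, and here $\theta>1$. Thus $z_r^\gamma\ge(P_r/\theta)^q$. With (10) and (12),
$$L\ge\theta^{-q}s^{-\gamma}\sum_lc_lp_l^q.\tag{13}$$

We split the nonempty routes into three classes and bound their contributions to $G$.

- Routes with $y_r\ge4$ contribute at most $L/4$.
- Routes with $y_r<4$ and $P_r\le1$ have $z_r\le1$, so $u_r\le4$. Summing (9) over $v=4,2,1,\dots$ bounds their contribution by $CT/\varepsilon$. By (11) this is at most $Cs^\alpha\log(1/s)L$, which is at most $L/8$ for small $s$.
- Routes with $y_r<4$ and $P_r>1$ have $z_r^\beta\le P_r$, so $u_r^\gamma\le4P_r^q$. By (12) and (13), they contribute at most $4h^{q-1}s\sum_lc_lp_l^q\le Ch^{q-1}s^{1+\gamma}L$.

Suppose $h\le\delta s^{-\kappa}$ with $\delta<1$. Since $\kappa(\alpha-\beta)/\beta=1+\alpha$ and $s^{-\varepsilon}=e$,
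$$h^{q-1}s^{1+\gamma}\le\delta^{q-1}s^{\varepsilon(1-\kappa/\beta)}\le\delta^{\alpha/\beta-1}e^{\kappa/\beta}.$$
For a small enough constant $\delta$, the third class also contributes at most $L/8$. Then $G\le L/2$, and Lemma 3 gives stability. ∎

### D. Proof of Lemma 2

Assume $K\ge2$ and $K^\lambda\ge2$. The implied constants below do not depend on $J,m,K,D$.

Take a main block, at level $k$ say, in which the mean of $a_r$ is at least $1/2$. It holds at least $K^k/2$ flows. Give each of them rate $\xi_k/2$ and give all other flows nothing. This is feasible by (6) and $a_r\le2$, and its value is at least $2^{-2-\lambda}$.

For the maximizer, define the real number $\tau$ by $\bar x=K^{-(1+\lambda)\tau}$. Comparison with the allocation above and (5) give
$$T\ge K^{-\lambda\tau}/4.\tag{14}$$

Each level $k$ owns capacity at most $2T_k$ and holds at most $4K^k$ flows. By (4), its total rate is at most
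$$K^{-\lambda\tau}\min\Big\{2K^{-\lambda(k-\tau)},\ \frac4{z_0}K^{k-\tau}\Big\}.\tag{15}$$
Let $j\in\{1,\dots,J\}$ be the level nearest to $\tau$, taking the lower one in a tie, and put $d=|j-\tau|$. Sum (15), using the first term for $k\ge\tau$ and the second for $k<\tau$. With (14),
$$\frac14\le4K^{-\lambda d}+\frac8{z_0}K^{-d}.$$
Hence $K^d=O(1)$. This proves (a) and shows that $T=\Omega(T_j)$.

By (4) and (7), routes at a level $k<j$ have $b_r=O(K^{-(1+\lambda)(j-k)})$. Relay routes at level $j$ have $b_r=O(1/D)$. This proves (b) once $K$ and $D$ are large.

The total rate below level $j$ is $O(T_j/K)$ by (15). The relays at level $j$ receive $O(T_j/D)$, and the higher levels receive at most $4T_jK^{-\lambda}$. For large $K$ and $D$, the main block of level $j$ therefore receives at least $T/2$. This is the first part of (c).

For the second part, fix $\gamma$ strictly between $\max(\beta,0)$ and $\alpha$. Then $\varphi(z)\le Cz^\gamma$ for $z\ge z_0$. By (7) and (a), a served route at a level $k>j$ satisfies
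$$\Lambda_r\varphi(z_r)\le Cc_rb_r\Big(\frac{\bar xa_r}{\xi_kb_r}\Big)^\gamma=O\big(c_rK^{\gamma(1+\lambda)(k-j)}\big).$$
Level $k$ thus contributes $O(T_jK^{-(\lambda-\gamma(1+\lambda))(k-j)})$ to the middle sum in (3). Since $\lambda>\gamma(1+\lambda)$, the levels above $j$ contribute at most $T/2$ when $K$ is large.

The routes in (b) use only unsaturated links, so they contribute nothing. The main block of level $j$ therefore contributes at least $T/2$. The only link of positive price that one of its routes can use is its own, and $\Lambda_r\le T_j/m$. So the prices of its links sum to at least $mT/(2T_j)=\Omega(m)$.

The constants obtained in (a) and (c) do not depend on $D$. We may therefore fix $C_1$ first, and then choose $D\ge C_1$ and $K_0$. ∎

### E. Proof of Theorem 4

Start the chain at time $t_0$ in the state $n_r=\lceil\nu_rt_0\rceil$. For $t\ge t_0$ define
$$a_r(t)=\frac{n_r(t)}{\nu_rt},\qquad Y_r(t)=\frac1t\int_{t_0}^t\frac{\Lambda_r(t')}{\rho_r}\,dt'.$$

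**Lemma 4.** For any network and policy, if $t_0$ is large, then with positive probability
$$|a_r(t)-1+Y_r(t)|\le\tfrac14\quad\text{for all }r\text{ and all }t\ge t_0.\tag{16}$$

*Proof.* Constants here may depend on the network. The process $t(a_r(t)-1+Y_r(t))$ is a martingale with bounded initial value, jumps and jump rates. Its second moment is $O(t)$. By Doob's inequality, (16) fails on $[2^it_0,2^{i+1}t_0]$ with probability $O(2^{-i}/t_0)$. The sum over $i\ge0$ is less than one for large $t_0$. ∎

On the event (16), both $a_r(t)$ and $Y_r(t)$ are at most $5/4$, because both are nonnegative. We apply Lemma 2 to the rescaled state $n(t)/t$, which has the same maximizers as $n(t)$.

Let $\beta<0$, so that $\varphi<1-\theta$. Choose a constant integer $m>C_1(1-\theta)$ and a constant $K\ge K_0$ with $K^\lambda\ge4m$. Use no relays, and let every route cross all links at lower levels. The capacity owned above level $k$ is at most $2T_{k+1}\le T_k/(2m)$, so (6) holds. Set $\rho_r=\sigma c_r$ with $\sigma=24/J$. The load is at most $36/J$.

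Work on the event (16). Call a time *good* if the mean of $a_r(t)$ over all main routes is at least $1/2$. At a good time Lemma 2 applies. If the mode is $j$, every route above level $j$ has total price at least $m/C_1>\sup\varphi$. By (2) it receives nothing. Write $\bar b_k$ for the mean of $b_r$ over the main block of level $k$. With Lemma 2(b),
$$\sum_{k=1}^J\bar b_k\le3.\tag{17}$$

Suppose some time is not good, and let $t_1$ be the infimum of such times. By (17), the mean of $Y_r(t_1)$ over the main routes is at most $3/(J\sigma)=1/8$. By (16), the mean of $a_r(t_1)$ is at least $5/8$. Right-continuity makes an interval starting at $t_1$ good, a contradiction.

With positive probability, then, all times are good and the chain never empties. Being irreducible, it is transient. Taking $J=\lceil36/s\rceil$ gives $R=mJ=O(1/s)$ and $\log\Gamma=\lambda(J-1)\log K=O(1/s)$. ∎

### F. Proof of Theorem 5

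*Parameters.* Use the wiring of Section VI and the constants of Lemma 2. For large $J$, choose $m$, $K$ and $Z$ so that
$$K^\lambda=8Jm,\qquad Z=4DJK^{1+\lambda},\qquad m\ge C_1\varphi(Z).\tag{18}$$
The first two equations give $Z=4DJ(8Jm)^{1/\alpha}$. If $\beta>0$, then
$$\varphi(Z)\le\theta Z^\beta\le CJ^{\beta(1+\alpha)/\alpha}m^{\beta/\alpha}.$$
Since $\beta<\alpha$, (18) can be met with $m=O(J^\kappa)$. If $\beta=0$, it can be met with $m=O(\log J)$.

For large $J$ we have $K\ge K_0$ and $K^{1+\lambda}\ge2DC_1$. The capacity owned above level $k$ is at most $4T_{k+1}=T_k/(2Jm)$, so (6) holds.

Put $\sigma=24/J$. Set $\rho_r=\sigma c_r$ on main routes and $\rho_r=40C_1\sigma c_r$ on relay routes. The load is $O(1/J)$.

We will use the inequality
$$\varphi(zz')\le\varphi(z)\varphi(z')\qquad(z,z'\ge1).\tag{19}$$
The right side exceeds the left by $\theta(\theta-1)(z^\beta-1)(z'^\beta-1)$ when $\beta>0$, and by $\lambda^2\log z\log z'$ when $\beta=0$.

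*Propagation through the relays.* Call a state *good* if all $a_r\le2$, the mean of $a_r$ over all main routes is at least $1/2$, and every relay route has $a_r\ge1/2$. Take a maximizer in a good state, with mode $j$. Put $\zeta_j=1$, and $\zeta_k=\bar x/(2D\xi_k)$ for $k>j$. By Lemma 2(a), for all $k\ge j$,
$$\zeta_k\ge1,\qquad \bar x/\zeta_k\le2D\xi_k .$$
We prove the following by induction on $k\ge j$.

> $(I_k)$ The links owned at level $k$ outside block $(k,j)$ are unsaturated. The prices of the links owned by $(k,j)$ sum to at least $(m/C_1)\varphi(\zeta_k)$.

Lemma 2(b),(c) give $(I_j)$. Assume $(I_k)$ with $k<J$.

A route $r$ at level $k+1$ outside block $(k+1,j)$ crosses all links of $(k,j)$. If it is served, then (2), (18) and (19) give
$$\varphi(z_r)\ge\varphi(Z)\varphi(\zeta_k)\ge\varphi(Z\zeta_k).$$
Thus $x_r\le\bar x/(Z\zeta_k)\le2D\xi_k/Z$. By (7), whether or not it is served,
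$$b_r\le4DK^{1+\lambda}/Z=1/J.\tag{20}$$
In particular, its own link is unsaturated.

A route in block $(k+1,j)$ is a relay route, so $a_r\ge1/2$. It is served, by Lemma 1. By (7) and $b_r\le1$ we have $x_r\le2D\xi_{k+1}$, so $z_r\ge\zeta_{k+1}$. By $(I_k)$, all its links other than its own are unsaturated. Its own link therefore has price at least $\varphi(\zeta_{k+1})$. Summing over the block proves $(I_{k+1})$.

Inequality (20) and Lemma 2(b) have two consequences in good states. First, (17) holds. Second, a route in relay block $(k,i)$ has $b_r\le1/J$ unless the mode is $i$ or $k$.

*The state stays good.* Work on the event (16), and suppose $n(t)/t$ is not always good. Let $t_1$ be the infimum of the times at which it is not. All $a_r(t_1)\le5/4$. As in Appendix E, (17) shows that the mean of $a_r(t_1)$ over the main routes is at least $5/8$.

Let $\ell_j$ be the time spent in mode $j$ before $t_1$. By Lemma 2(c), the mean of $Y_r(t_1)$ over block $(j,j)$ is at least $\ell_j/(C_1\sigma t_1)$. This mean is at most $5/4$, so $\ell_j\le2C_1\sigma t_1$. A route in relay block $(k,i)$ therefore has
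$$Y_r(t_1)\le\frac{(\ell_i+\ell_k)/t_1+1/J}{40C_1\sigma}\le\frac{5C_1\sigma}{40C_1\sigma}=\frac18 .$$
By (16), it has $a_r(t_1)\ge5/8$.

All conditions for a good state hold strictly at $t_1$. By right-continuity they hold on an interval starting there, a contradiction. So with positive probability the chain never empties, and it is transient.

Taking $J$ to be a large constant multiple of $1/s$, rounded up, makes the load at most $s$. The network has $mJ(J+1)/2$ routes and the same number of links, which gives the stated bounds. ∎
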